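# Random Instances of the Backhaul Profit Maximization Problem: Integrality Gap and Solution Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triples formulation of the backhaul profit maximization problem bounds profit by the earnings of a vehicle that runs full for its whole distance allowance. We determine how close the optimum comes to this bound on random Euclidean instances with $n$ locations. Suppose that request weights have a density supported away from zero, and that it takes $q$ requests to fill the vehicle. The integrality gap is then asymptotic to an explicit constant times $(\ln^2 n/n)^{2q/(3q-1)}$. With high probability, every optimal route has about $\frac{5q-1}{6q-2}\ln n$ legs, and the vehicle is completely unloaded after exactly every $q$th leg. This structure yields a procedure that runs in expected time $O(n^{q+1+\delta})$ for any $\delta>0$ and is optimal with high probability. It also shows that the restricted triples heuristic is optimal with high probability for $q\le2$, although the heuristic loses a constant fraction of the profit when requests are light.

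## 1. Introduction

A carrier whose empty vehicle must return to the depot can earn money on the way by hauling cargo between intermediate locations. In the *backhaul profit maximization problem* (BPMP), the carrier chooses the route and the delivery requests together, subject to limits on distance and load (Yu and Dong 2013).

Dong, Bai, Olinick, and Yu (2020) model the BPMP with the *triples formulation* and derive from it an upper bound on profit that does not depend on the requests. In their experiments the linear programming (LP) value was almost exactly this bound, and the mean gap to the optimum ranged from 14% to 47%. Their *restricted triples heuristic*, which discards many triples variables, was optimal on all but one instance. These observations raise two questions. At what rate, if any, does the gap close as the market grows? And how much consolidation of cargo does an optimal route use?

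Probabilistic analyses of Euclidean routing usually concern tours that serve every customer (Haimovich and Rinnooy Kan 1985, Treleaven et al. 2012, Mathieu and Zhou 2021). The closest earlier result we know is due to Frieze and Tkocz (2020). They consider a complete graph with independent uniform lengths and costs. Over a wide range of budgets $B$, they show that the shortest path of cost at most $B$ has length asymptotic to $\ln^2n/(4Bn)$. The factor $\ln^2 n$ in our results has the same origin. Their model has no geometry and no shared loads, however, and an unspent budget is not penalized. Frieze and Pegden (2021) count nearly straight paths through random points, as we also must. For random integer programs with a bounded number of constraints, gaps of order $\ln^2n/n$ go back to Lueker (1982), and Dey et al. (2021) use such gaps to bound the size of a search.

To our knowledge, the strength of the triples bound on random instances has been studied only by computation (see also Bai and Olinick 2022). We give its asymptotic gap with the leading constant, the structure of the optimal solutions, and the consequences for algorithms. The exponent of the gap takes the values $1,\frac45,\frac34,\frac8{11},\dots$ as the requests become lighter.

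Section 2 defines the model and states the main results. Section 3 counts near-optimal solutions. Section 4 analyzes two solution procedures, and Section 5 concludes. Two proofs are deferred to the appendices.

## 2. The Random BPMP

### 2.1. Formal Problem Definition

Nodes $1,\dots,n$ are points in the plane with Euclidean distances $d_{ij}$. The start, node $1$, and the depot, node $n$, are fixed. The vector $\Delta$ from the start to the depot has length $d$, where $0<d<D$ and $D$ is the distance limit. Every feasible route lies in the ellipse $E$ with these two foci and major axis $D$. The other nodes are independent and uniform in a bounded region $\Omega\supseteq E$. Put $\nu=(n-2)/|\Omega|$.

The vehicle weighs $v$ tons and can carry $Q$ tons. Each pair $(i,j)$ with $i\ne n$, $j\ne1$, and $i\ne j$ has a request of $Qw_{ij}$ tons. The weights $w_{ij}$ are independent of each other and of the locations. They have a common density $f$ that is continuous and positive on an interval $[w_-,w_+]\subset(0,1]$ and zero elsewhere.

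A solution is a simple path from $1$ to $n$ of length $L\le D$, together with a set of accepted requests directed forward along it. Leg $e$ has length $\ell_e$ and *slack* $\sigma_e$, which is one minus the sum of the weights on board. Feasibility requires $\sigma_e\ge0$. With price $p$ and cost $c$ per ton-mile, the profit is
$$pQ\sum_r w_rd_r-c\sum_e\ell_e\bigl(v+Q(1-\sigma_e)\bigr),$$
where $r$ ranges over the accepted requests. Let $\mathrm{OPT}$ be the maximum profit. We assume that $c,v>0$ and
$$U:=(pQ-cQ-cv)D>0.$$

Let $q=1$ if $w_+=1$. Otherwise let $q$ be the least integer with $qw_+>1$. We assume $qw_-<1$, so that $q$ requests can fill the vehicle. Some such assumption is needed: if $(q-1)w_+<1<qw_-$, every slack is bounded away from zero.

All parameters other than $n$ are fixed. We write "w.h.p." for "with probability tending to one", and $C,c_0$ for positive constants that may change from line to line.

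### 2.2. The LP Bound

The enhanced triples formulation has binary routing variables $x_{ij}$, binary acceptance variables $y_{ij}$, and triples variables $u_{ij}^k\ge0$. They are linked by
$$\theta_{ij}=Qw_{ij}y_{ij}+\sum_k\bigl(u_{ik}^j+u_{kj}^i-u_{ij}^k\bigr)\le Qx_{ij}.$$
The vector $x$ is a unit flow from $1$ to $n$ of length at most $D$, subject to node-degree and lifted subtour elimination constraints. At most $Q$ tons may be accepted from or to any node. Dong et al. (2020) show that this is a valid model. Their Theorem 5, whose proof does not use integrality, bounds its LP value by $U$.

**Lemma 1.** *W.h.p. the LP value equals $U$.*

*Proof.* Fix an integer $M\ge2$ with $\Pr(w_{ij}\ge1/M)>0$, and use only arcs of weight at least $1/M$. W.h.p. there are $M$ two-leg routes shorter than $D$ and $M$ three-leg routes longer than $D$, all internally disjoint. For the latter, take stops near opposite ends of $E$.

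Let $x$ be a convex combination of these routes that is uniform within each group and has total length $D$. Then $x_{ij}\le1/M$. Set $y_{ij}=x_{ij}/w_{ij}$ and $u=0$, and set all sequence variables in the subtour constraints to one. This point is feasible and has value $U$. ∎

Thus $U-\mathrm{OPT}$ is the additive integrality gap. Let $\ell_r$ be the distance that request $r$ actually travels, and put
$$\kappa=1-\frac{cv}{(p-c)Q}\in(0,1),\qquad\beta=\frac p{p-c}>1.$$
Since $\sum_rw_r\ell_r=\sum_e\ell_e(1-\sigma_e)$, every solution has profit $U-(p-c)QG$, where
$$G=\kappa(D-L)+\sum_e\ell_e\sigma_e+\beta\sum_rw_r(\ell_r-d_r).\tag{1}$$
The three terms are nonnegative. They measure unused distance, unused capacity, and unpaid detours.

### 2.3. Representing Solutions with Blocks

Call a solution *tidy* if every interior stop has a pickup or a delivery. Almost surely all optimal solutions are tidy, because skipping an idle stop strictly reduces cost.

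Cut a tidy solution at each stop through which no cargo stays on board. We call the pieces *blocks*. A block with $k$ legs has stops $0,\dots,k$ and a *pattern* $H$, the set of pairs of stops whose requests are accepted. Its *chord* $\xi$ is the vector from its first stop to its last, and $\ell$ is its length. Its *loss* $z$ is its share of the last two sums in (1).

A *fan pattern* has $q$ legs and contains $(0,t)$ and $(t-1,q)$ for $t=1,\dots,q$. A *fan* is a block with a fan pattern and $z\le\kappa|\xi|$. For $q=1$, a fan is a single loaded leg. For $q=2$, it is a path $i\to k\to j$ carrying the requests $(i,j)$, $(i,k)$, and $(k,j)$. Because it carries $(0,q)$, any block with a fan pattern satisfies
$$\ell-|\xi|\le z/w_-.\tag{2}$$

### 2.4. The Integrality Gap

Put
$$\tau=\frac{3q-1}2,\qquad\alpha=\frac q\tau,\qquad K=\frac{1+\alpha}{2q}\ln n,$$
and
$$I_*=\min\left\{\int_{\mathbb R^2}|\xi|^{(q-3)/2}e^{-a|\xi|+b\cdot\xi}\,d\xi\ :\ a>|b|,\ \ aD-b\cdot\Delta=\frac{q+1}2\right\}.$$
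With the constant $\gamma\in(0,\infty)$ given by (4) below, define
$$\epsilon=\tau(\gamma I_*)^{-1/\tau}\left(\frac{K^2}\nu\right)^{\alpha}.\tag{3}$$

**Theorem 1.**

*(a) The ratio $(U-\mathrm{OPT})/\bigl((p-c)Q\epsilon\bigr)$ tends to $1$ in probability.*

*(b) W.h.p. every block of every optimal solution is a fan.*

*(c) For each $\eta>0$, w.h.p. every optimal solution has between $(1-\eta)K$ and $(1+\eta)K$ blocks.*

| Heaviest request | $q$ | Order of the gap | Number of legs |
|---|---|---|---|
| $w_+=1$ | 1 | $\ln^2n/n$ | $\sim\ln n$ |
| $1/2<w_+<1$ | 2 | $(\ln^2n/n)^{4/5}$ | $\sim\frac9{10}\ln n$ |
| $1/3<w_+\le1/2$ | 3 | $(\ln^2n/n)^{3/4}$ | $\sim\frac78\ln n$ |

For $q=1$ we have $\gamma=f(1)$ and $I_*=2\pi\sqrt{D^2-d^2}$. If also $\Omega=E$, the position of the depot cancels:
$$U-\mathrm{OPT}\sim\frac{(p-c)QD}{8f(1)}\cdot\frac{\ln^2n}n.$$

A rough count explains the exponent. A fan leaving a given node has $n^q$ choices of stops. It must fill $q$ legs to within about $\epsilon$, and keep $q-1$ stops within about $\sqrt\epsilon$ of a line. Such fans first appear when $n^q\epsilon^\tau\approx1$.

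Before rounding, the weights of Dong et al. (2020) are uniform on $[0,1]$, so they are not bounded away from zero. For this law we determine the gap up to logarithmic factors.

**Theorem 2.** *Let the weights be uniform on $[0,1]$ and let $\Omega=E$. For each $\eta>0$, w.h.p.*
$$\frac1{n\ln^2n}\le\frac{U-\mathrm{OPT}}{(p-c)Q}\le(1+\eta)\frac{D\ln^2n}{8n}.$$

The proof of Theorem 2 is in Appendix B.

## 3. Counting Near-Optimal Solutions

Describe a block by its pattern, its leg vectors $\xi_1,\dots,\xi_k$, and its weights. On the blocks that respect capacity, define the measure
$$d\mathsf B=\nu^k\prod_{e=1}^kd\xi_e\prod_{r\in H}f(w_r)\,dw_r,$$
summed over $k$ and $H$. It is invariant under reversal of blocks. We use it in two ways.

- The measure of a set of blocks bounds the expected number of them that start, or end, at a given node and otherwise use unexposed random nodes.
- To count complete routes, take the product measure, eliminate one chord or leg vector using the condition that the vectors sum to $\Delta$, and divide by $\nu$. This bounds the expected count. For feasible routes with $O(\ln n)$ legs it is exact up to a factor $1-o(1)$, because such routes lie in $E\subseteq\Omega$.

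Throughout, $\rho$ denotes a bound of the form $n^{-1/(3q-1)+o(1)}$. By (3),
$$\nu^q\epsilon^\tau=\frac{\tau^\tau K^{2q}}{\gamma I_*},\qquad\nu\epsilon^{3/2}\le\rho,\qquad\epsilon^{1/2}=n^{-q/(3q-1)+o(1)},\qquad\frac\epsilon\nu=e^{-2qK}n^{o(1)}.$$

### 3.1. Fans

Take a fan pattern $H$ and positive numbers $m_1,\dots,m_q$ with sum one. With $h_0=h_q=0$, define a quadratic form in $h_1,\dots,h_{q-1}$ by
$$\mathcal Q(h)=\sum_{(i,j)\in H}w_{ij}\left[\sum_{e=i+1}^j\frac{(h_e-h_{e-1})^2}{m_e}-\frac{(h_j-h_i)^2}{m_{i+1}+\dots+m_j}\right].$$
Every bracket is nonnegative, and the bracket for $(0,q)$ is positive definite. Let $w'$ list the weights in $H$ other than $w_{01},\dots,w_{0q}$. Determine these last $q$ weights by setting all slacks to zero, and put
$$\gamma=\left(\frac{2\pi}\beta\right)^{(q-1)/2}\sum_H\iint\frac{\prod_{r\in H}f(w_r)}{m_1\cdots m_q\sqrt{\det\mathcal Q}}\;dm_1\cdots dm_{q-1}\,dw'.\tag{4}$$
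For $q=2$ this equals $\pi\sqrt{2\pi/\beta}\int f(w)f(1-w)^2w^{-1/2}dw$. For all $q\ge2$, the smallest fan pattern with weights near $1/q$ shows that $\gamma>0$.

**Lemma 2.** *Under $\mathsf B$, the chords of the fans with loss at most $z_0$ have density $\nu^q|\xi|^{2q-2}F(z_0/|\xi|)$, where $F$ does not depend on $n$. We have $F(t)\le Ct^\tau$ for all $t>0$, and*
$$F(t)\sim\frac{\gamma\, t^\tau}{\Gamma(\tau+1)}\qquad(t\to0).$$
*For $\eta<1/q$, fans with a leg shorter than $\eta|\xi|$ contribute at most $C\sqrt\eta\,t^\tau$ to $F(t)$.*

*Proof.* Loss is invariant under rotation and scales linearly with distance. This gives the form of the density, and we may take $\xi=(1,0)$. Since $F$ is constant on $[\kappa,\infty)$, assume $t\le\kappa$.

Replace the variables $w_{01},\dots,w_{0q}$ by $\sigma_1,\dots,\sigma_q$. The substitution is triangular and preserves volume, and $0\le\sigma_e\le t/\ell_e$. Eliminate the vector of the longest leg. This leg has length at least $1/q$, so its slack contributes at most $qt$.

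By (2), each other leg has polar coordinates satisfying $\ell_e\le C$ and $\ell_e(1-\cos\phi_e)\le t/w_-$. It contributes at most
$$C\int_0^C\frac t{\ell_e}\sqrt{\frac t{\ell_e}}\;\ell_e\,d\ell_e\le Ct^{3/2},$$
with an extra factor $\sqrt\eta$ if $\ell_e\le\eta$. Since $\tau=1+\frac32(q-1)$, both upper bounds follow.

Now restrict to legs of length at least $\eta$. Write $\xi_e=(m_e,\sqrt t\,(h_e-h_{e-1}))$ and $\sigma_e=t\hat\sigma_e$. The Jacobian is $t^\tau$, the new variables are bounded, and Taylor expansion gives
$$z/t\longrightarrow\hat z:=\sum_em_e\hat\sigma_e+\tfrac\beta2\mathcal Q(h).$$
The product of the densities converges almost everywhere. For $q=1$ this is clear. For $q\ge2$, each limiting $w_{0e}$ is a nonconstant affine function of $w'$, so it avoids $w_\pm$ almost everywhere.

By homogeneity, the set $\{(\hat\sigma,h):\hat\sigma\ge0,\ \hat z\le1\}$ has volume $\Gamma(\tau+1)^{-1}\int e^{-\hat z}\,d\hat\sigma\,dh$. These exponential and Gaussian integrals produce the integrand of (4). Apply bounded convergence and then let $\eta\to0$. The upper bound on $F$ shows that $\gamma$ is finite. ∎

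### 3.2. Other Blocks

At an interior stop $t$, let $\pi_t$ be the weight that stays on board and let $\phi_t\in[-\pi,\pi]$ be the turning angle. Put $\omega_t=\ell_t+\ell_{t+1}-|\xi_t+\xi_{t+1}|$. Shortcutting either all odd or all even stops on the ride of a request shows that its detour is at least half the sum of the $\omega_t$ that it passes. Together with the law of cosines, this gives
$$\sum_rw_r(\ell_r-d_r)\ge\frac12\sum_t\pi_t\omega_t,\qquad\omega_t\ge c_0\min(\ell_t,\ell_{t+1})\,\phi_t^2.\tag{5}$$

**Lemma 3.** *The blocks with $\ell\le D$ and $z\le2\epsilon$ that are not fans have measure at most $\rho$. This remains true if a block with $k$ legs is counted $2^k$ times.*

*Proof.* At most $1/w_-$ requests are on board at once, so there are at most $C^k$ feasible patterns with $k$ legs. Fix one. Bound the indicator of $z\le2\epsilon$ by $e^{2-z/\epsilon}$, and put $R_e=\min(1,\epsilon/\ell_e)$.

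*Weights.* If leg $e$ begins with a pickup, choose one request picked up there as its *pivot*. The pivot affects no earlier slack. If there is no pickup, the leg is empty or follows a stop with deliveries only, so $\sigma_e\ge w_-$. Integrating the pivots from last to first therefore bounds the integral of $\prod_ee^{-\ell_e\sigma_e/(2\epsilon)}$ by $C^k\prod_eR_e$, uniformly in the other weights.

*Angles.* Inside a block, $\pi_t\ge w_-$. By (5), integration over $\phi_t$ gives a factor at most $C(R_t^{1/2}+R_{t+1}^{1/2})$.

*Lengths.* Expand the product of these factors. In each term, $R_e$ has an exponent $j_e\in[1,2]$, with $j_1,j_k\le3/2$ and $\sum_ej_e=(3k-1)/2$. Moreover,
$$\int_0^DR_e^{\,j}\,\ell_e\,d\ell_e\le C\epsilon^{\min(j,2)}\ln n.$$
Hence the blocks with $k$ legs have measure at most
$$\epsilon^{-1/2}\bigl(C\nu\epsilon^{3/2}\ln n\bigr)^k.\tag{6}$$
The sum of (6) over $k\ge q+1$ is at most $\rho$.

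Next let $k\le q$, with a pattern that is not a fan pattern. Then the first or the last leg carries fewer than $q$ requests, and by reversal we may assume it is the first. If it carries at most one request, then $\sigma_1\ge c_0$. Otherwise it carries a request $r$ that is not a pivot, and $(q-1)w_+\le1$ gives $\sigma_1\ge w_+-w_r$. In both cases the unused factor $e^{-\ell_1\sigma_1/(2\epsilon)}$ yields a further $CR_1$. This raises $j_1$ to at least $2$ and removes the factor $\epsilon^{-1/2}$ from (6).

Finally, a block with a fan pattern and $z>\kappa|\xi|$ has length $O(\epsilon)$ by (2). These blocks have measure $O((\nu\epsilon^2)^q)\le\rho$. The factor $2^k$ only changes the constants. ∎

### 3.3. Upper Bound on Profit

A near-optimal route must reach the depot and use almost exactly $D$ miles. The next lemma, a case of the convolution formula of Riesz (1949), handles both conditions.

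**Lemma 4.** *For every $y\in\mathbb R^2$ and every interval $W$, with $\xi_3=y-\xi_1-\xi_2$,*
$$\iint\frac{\mathbf 1\bigl[\,|\xi_1|+|\xi_2|+|\xi_3|\in W\,\bigr]}{|\xi_1|\,|\xi_2|\,|\xi_3|}\,d\xi_1\,d\xi_2\le4\pi^2|W|.$$

*Proof.* The image of $d\xi/|\xi|$ under $\xi\mapsto(|\xi|,\xi)$ has Laplace transform $2\pi(a^2-|b|^2)^{-1/2}$. Lebesgue measure on the cone $\{(s,y):s>|y|\}$ has transform $2\pi(a^2-|b|^2)^{-3/2}$. So the threefold convolution of the first measure is $4\pi^2$ times the second. This proves the bound for almost every $y$. Fatou's lemma, applied with open intervals, extends it to every $y$. ∎

The integral defining $I_*$ diverges on the boundary $a=|b|$ of its bounded domain, so it has a minimizer $(a,b)$. Fix one, and regard the normalized integrand as a probability density. The Lagrange condition makes the mean of $(|\xi|,\xi)$ proportional to $(D,\Delta)$. Homogeneity makes the mean of $a|\xi|-b\cdot\xi$ equal to $(q+1)/2$. Hence
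$$\text{the mean of }(|\xi|,\xi)\text{ is }(D,\Delta).\tag{7}$$

Give each block the weight
$$\chi=\exp\{-K(a|\xi|-b\cdot\xi+\tau z/\epsilon)\}\le1.$$
Integrate by parts in $z$ and rescale to $(K\xi,Kz/\epsilon)$. Lemma 2 and dominated convergence then give, for fixed $s>0$,
$$\int_{\text{fans}}\chi^s\,d\mathsf B\sim\nu^q\gamma\left(\frac\epsilon{sK\tau}\right)^\tau(sK)^{-(q+1)/2}I_*=s^{-2q}.\tag{8}$$

**Lemma 5.** *W.h.p. every tidy solution with $G\le2\epsilon$ has at least three fans. For fixed $s>0$ and $0<g\le2$, the expected number of tidy solutions with $G\le g\epsilon$, with $j\ge3$ fans, and with $i$ other blocks is at most*
$$n^{o(1)}\binom{i+j}i\rho^i\bigl(s^{-2q}+o(1)\bigr)^j\exp\bigl\{K[\,2q(s-1)+s\tau(g-1)\,]\bigr\},\tag{9}$$
*uniformly in $i$ and $j$.*

*Proof.* A solution with $G\le2\epsilon$ and $k$ legs has a leg $e$ of length at least $D/(2k)$. For this leg, $R_e\le2^k\epsilon/D$. Eliminate its vector. In the block containing $e$, repeat the derivation of (6) without the turns adjacent to $e$. Leg $e$ and the two possibly empty pieces beside it contribute at most
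$$C\epsilon(1+\epsilon^{-1/2}\rho)^2=C(\epsilon^{1/2}+\rho)^2.$$
Each other block contributes $O(K^{2q})$ if it is a fan and at most $\rho$ otherwise, including its share of $2^k$. Summing over all arrangements with at most two fans gives $o(1)$.

For (9), fix the positions of the fans. The chords sum to $\Delta$, their lengths sum to at most $D$, and the losses sum to at most $g\epsilon$. Therefore
$$1\le\exp\{sK(2q+\tau(g-1))\}\prod_{\text{blocks}}\chi^s.\tag{10}$$
Insert this bound into the count, and discard the factors $\chi^s$ of the non-fans and of the first three fans.

Given all the other blocks, the chords of these three fans have a prescribed sum. By (1) and (2), the sum of their chord lengths lies in an interval of length $O(\epsilon)$. Their chord densities are at most $CK^{2q}/|\xi|$ by Lemma 2. By Lemma 4, the three fans and the factor $1/\nu$ contribute at most
$$CK^{6q}\epsilon/\nu=e^{-2qK}n^{o(1)}.$$
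Apply (8) to the remaining fans and Lemma 3 to the non-fans. ∎

The matching existence result is proved in Appendix A.

**Lemma 6.** *For every $g>1$, w.h.p. some feasible solution has $G\le g\epsilon$.*

*Proof of Theorem 1.* Recall that $\sum_{i\ge0}\binom{i+j}i\rho^i=(1-\rho)^{-j-1}$.

(a) Given $g<1$, choose $s>1$ so close to $1$ that the bracket in (9) is negative. The sum of (9) over $i$ and $j$ then tends to zero. Together with Lemma 6, this proves (a).

(b) Take $s=g>1$. The sum of (9) over $j$ and $i\ge1$ is at most $\rho\,n^{O(g-1)}$. This tends to zero when $g$ is close enough to $1$.

(c) By (b), take $i=0$. For $j\ge(1+\eta)K$ use $s=1+\eta$, and for $j\le(1-\eta)K$ use $s=1-\eta$, assuming $\eta<1$. In each range the sum of (9) is at most
$$\exp\bigl\{K[\,2q(s-1-s\ln s)+s\tau(g-1)+o(1)\,]\bigr\}.$$
Since $s-1-s\ln s<0$ for $s\ne1$, this tends to zero when $g>1$ is close enough to $1$. ∎

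## 4. Solution Procedures

### 4.1. Restricted Triples Heuristic

The *pseudo profit* of a triple $(i,j,k)$ is the profit from driving $i\to k\to j$ with request $(i,j)$, together with each of $(i,k)$ and $(k,j)$ that fits. The heuristic of Dong et al. (2020) first solves the formulation using only the triples of nonnegative pseudo profit. It then fixes the route and the accepted requests and solves again with all triples.

**Theorem 3.** *If $w_+>1/2$, the heuristic is optimal w.h.p. If $2(p-c)Qw_+<cv$, then w.h.p. it earns at most $(d/D+o(1))\,\mathrm{OPT}$.*

*Proof.* In the first case $q\le2$, and we apply Theorem 1(b). For $q=1$, an optimal solution has $u=0$. For $q=2$, each fan $i\to k\to j$ needs only the variable $u_{ij}^k$. The pseudo profit of this triple is the profit of the fan, which is $(p-c)Q(\kappa\ell-z)\ge0$. So the first phase finds an optimum, and the second phase retains its value.

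In the second case, every pseudo profit is at most $(2(p-c)Qw_+-cv)(d_{ik}+d_{kj})<0$. The first phase therefore has $u=0$ and carries at most one request per leg. A route of length $L$ then earns at most $-c'L$, where $c'=cv-(p-c)Qw_+>0$.

W.h.p. some nearly straight two-leg route has both weights near $w_+$ and earns $-c'd-o(1)$. Thus the selected route has $L=d+o(1)$. By (1), the second phase earns at most $UL/D$. Finally, $\mathrm{OPT}\to U$ by Theorem 1. ∎

With the prices and the 50-ton vehicle of Dong et al., the first case applies when the maximum request weight exceeds 25 tons. The second applies when it is below 12.5 tons.

### 4.2. Fan Search

The following procedure applies for every $q$.

> **Algorithm: Fan Search**
> **Input:** A BPMP instance, the value $\epsilon$, and a constant $g\in(1,2)$.
> (1) List all fans with $\ell\le D$ and $z\le g\epsilon$, grouped by first stop.
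> (2) Search depth first from node $1$, appending listed fans that repeat no node.
> (3) Abandon a partial route if its loss exceeds $g\epsilon$, or if its length plus the distance to the depot exceeds $D$.
> (4) **Return** the best complete route found, or the direct trip if there is none.

**Theorem 4.** *For each $\delta>0$ there is a $g$ for which Fan Search uses $O(n^{q+1+\delta})$ arithmetic operations in expectation and is optimal w.h.p.*

*Proof.* Optimality follows from Theorem 1(a) and (b). Step (1) takes $O(n^{q+1})$ operations.

Let $y$ be the vector from the end of a retained partial route to the depot. Since $a|y|-b\cdot y\ge0$, the partial route satisfies (10). Take $s=g$ close to $1$. By (8), the expected number of retained incomplete routes with $j$ fans is at most $n^{1+\alpha+\delta/2}(g^{-2q}+o(1))^j$.

At such a route, the search scans $O((j+1)n^{q-1})$ fans that contain an earlier stop or the depot. Conditional on the route, it scans $O(K^{2q})$ other fans in expectation. Sum over $j$ and use $\alpha\le1$. ∎

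For $q=1$, this is less than the order $n^3$ needed to write down the triples formulation.

## 5. Conclusions and Directions for Future Work

The triples bound is asymptotically exact on random Euclidean instances. The order of its error depends only on the number of requests needed to fill the vehicle. Optimal routes consolidate cargo over the fewest legs that allow a full load. For $q=2$ their blocks are exactly the configurations scored by the pseudo profit, which gives an asymptotic justification for that rule.

Our results are asymptotic, and we have not tested them at the sizes used in the published experiments. We also do not treat rounded weights, for which exactly full loads have positive probability. Theorem 2 leaves the logarithmic factor open when arbitrarily light requests are allowed, and for $q\ge2$ the exponent is open in that setting as well.

## Appendix A. Proof of Lemma 6

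We apply the second moment method to a weighted count, a device used by Achlioptas and Peres (2004) for random satisfiability. Assume $1<g<2$, and fix $\delta\in(0,1)$ with
$$(1-\delta)(2q+\tau\ln g)>2q+\delta.$$

### A.1. The Weighted Count

Call a fan *regular* if $|\xi|\le D$, $z\le2\epsilon$, and every leg has length at least $\ln^{-2}n$. On regular fans, define two probability densities with respect to $\mathsf B$:
$$\psi=\frac1\lambda\exp\left\{-K\left(a|\xi|-b\cdot\xi+\frac{\tau z}{g\epsilon}\right)\right\},\qquad\psi'=\frac1{\lambda'}\mathbf 1\left[z\le\frac{\delta w_-\epsilon}{100}\right].$$
Lemma 2, including its bound for short legs, gives the following facts by the calculation used for (8).

- The normalizing constants satisfy $\lambda\to g^\tau>1$ and $\lambda'=\Theta(K^{2q})$. In particular, $\psi\le1/\lambda<1$ and $\psi'\le1/\lambda'<1/\lambda$ for large $n$.
- Under $\psi$, the chord density is at most $CK/|\xi|$. The vector $(K\xi,K|\xi|,Kz/\epsilon)$ has bounded variance. Its mean tends to $(\Delta,D,g)$, by (7) and because the last coordinate has a limiting gamma law of shape $\tau$ and rate $\tau/g$.
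- Under $\psi'$, the chord density is at most $C/|\xi|$. For each fixed $r>0$, it is bounded below on $r\le|\xi|\le D$.

A *candidate* $P$ is a simple path from $1$ to $n$ divided into $\lfloor(1-\delta)K\rfloor+6$ blocks with fan patterns. The first three and last three blocks are *connectors* and receive the weight $\psi'$. The others receive $\psi$.

Let $\Phi(P)$ be the product of these weights if $P$ is feasible, $G\le g\epsilon$, and the product is at most $e^{-(2q+\delta)K}$. Otherwise let $\Phi(P)=0$. Put $Z=\sum_P\Phi(P)$. We must show that $Z>0$ w.h.p.

### A.2. The First Moment

Sample the blocks independently from their densities. By Chebyshev's inequality and (2), w.h.p. the non-connectors have

- total chord $(1-\delta)\Delta+o(1)$ and total length $(1-\delta)D+o(1)$;
- total loss $((1-\delta)g+o(1))\epsilon$;
- a product of weights at most $e^{-(2q+\delta)K}$, since the mean of $-\ln\psi$ tends to $2q+\tau\ln g$.

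With probability at least $c_0$, four specified connectors have total length at most $\delta(D-d)/8$. The displacement $y$ and the distance $S$ left for the other two then satisfy $S-|y|\ge\delta(D-d)/2$. Require their chords $\xi$ and $y-\xi$ to satisfy
$$S-\delta\epsilon/2\le|\xi|+|y-\xi|\le S-\delta\epsilon/4.$$
This region lies between two confocal ellipses and has area at least $c_0\epsilon$. Both chord lengths in it lie between $\delta(D-d)/5$ and $D$, so both chord densities are bounded below.

By (2), the resulting route has $D-\delta\epsilon/2\le L\le D$. Hence
$$G\le\left(\frac\delta2+\frac{6\delta}{100}+(1-\delta)g+o(1)\right)\epsilon\le g\epsilon.$$
The rule for counting routes in Section 3 now gives
$$\mathbb EZ\ge c_0\,\epsilon/\nu.\tag{11}$$

### A.3. Overlapping Candidates

Fix $P$, and condition on values of its locations and accepted weights for which $\Phi(P)>0$. Call the nodes of $P$ *old* and all other nodes *new*. We show that, uniformly in the conditioning,
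$$\sum_{P'\text{ sharing an interior node with }P}\mathbb E[\Phi(P')\mid P]=o(\epsilon/\nu).\tag{12}$$

Expose $P'$ one block at a time, starting from either end. A step is

- *free* if all its stops, except possibly the one it is entered from, are new;
- *shared* if its block is a block of $P$;
- *mixed* otherwise.

A shared step cannot follow a free step, and from any node there is at most one shared step. Summed over all choices, a free step has expected weight at most $1$. The expected number of regular choices for it is $O(K^{2q})$.

**Claim.** *The expected number of regular choices for a mixed step is at most $\rho$.*

*Proof.* There are $K^{O(1)}$ choices for the pattern and for the positions and identities of the old stops. Fix them. Call the entry stop and the old stops *known*. There are at least two known stops. Every slack in a regular fan is at most $2\epsilon\ln^2n$.

Suppose first that some stop is not known. By (2), any two stops are at least $\frac12\ln^{-2}n$ apart. By (2) and Heron's formula, any three span a triangle of area $O(\sqrt\epsilon)$. Each unknown stop therefore lies in a set of area $O(\sqrt\epsilon\ln^2n)$ determined by two known stops.

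The graph of requests in a fan is connected. Choose a spanning forest in it, rooted at the known stops. The net weight picked up at each stop is within $O(\epsilon\ln^2n)$ of a prescribed value, namely $1$, $0$, or $-1$. Expose the forest weights last, proceeding from the leaves. Each is confined to an interval of length $O(\epsilon\ln^2n)$. So every unknown stop contributes a factor $O(\nu\epsilon^{3/2}\ln^4n)\le\rho$.

Suppose next that all stops are known. We show that the block has a request that $P$ does not accept. Assume otherwise. Its request graph is a single edge or is 2-connected, so it lies within one block of $P$ and has the same stops. The first stops agree, because each has $q$ outgoing requests, and likewise the last stops agree. By (2), the interior stops of a regular fan occur in order of their projections on the chord, so the orders agree. Finally, omitting a request would leave a slack of at least $w_-$. The step would thus be shared, a contradiction.

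The request just found is unexposed, since distinct blocks of $P'$ have no request in common. Given the other weights, its weight is confined to an interval of length $O(\epsilon\ln^2n)\le\rho$. ∎

A *bridge* of $P'$ consists of three consecutive blocks all of whose stops, except possibly the two outer ones, are new. We split the sum in (12) into three parts.

*Candidates with no bridge.* Expose from node $1$. If there are $i$ mixed steps, they separate $i+1$ stretches. Each stretch consists of shared steps followed by at most two free steps. The expected number of such candidates with regular blocks is at most $\sum_iK^{O(i+1)}\rho^i=n^{o(1)}$. Each has $\Phi\le e^{-(2q+\delta)K}$, so their total is $o(\epsilon/\nu)$.

*Candidates with a bridge and a mixed step.* Choose the position of the bridge, in $O(K)$ ways. Expose its left side from node $1$ and its right side from node $n$. The three chords of the bridge then have a prescribed sum, and their total length lies in an interval of length $O(\epsilon)$. By Lemma 4, the bridge contributes at most
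$$CK^3\epsilon/\nu,\qquad\text{or }C\epsilon/\nu\text{ if it consists of three connectors.}\tag{13}$$
If a mixed step occurs on either side, the two sides contribute at most $\sum_{i\ge1}K^{O(i+1)}\rho^i=n^{-1/(3q-1)+o(1)}$. The total is again $o(\epsilon/\nu)$.

*The remaining candidates.* Each consists of the first $j$ and last $j'$ blocks of $P$, joined through new nodes by at least three blocks, where $j+j'\ge1$. If $j\ge1$, the shared prefix has weight at most $1/(\lambda'\lambda^{j-1})$. The corresponding bound holds for the suffix.

If $j=0$ or $j'=0$, use the three connectors at the unshared end as the bridge. Otherwise use the first three unshared blocks. Summing the geometric series and applying (13) gives
$$O\left(\frac1{\lambda'}+\frac{K^3}{\lambda'^2}\right)\frac\epsilon\nu=O\bigl(K^{-2q}+K^{3-4q}\bigr)\frac\epsilon\nu=o(\epsilon/\nu).$$

This proves (12). Candidates with no common interior node are independent. Hence $\mathbb EZ^2\le(\mathbb EZ)^2+o(\epsilon/\nu)\,\mathbb EZ$, which is $(1+o(1))(\mathbb EZ)^2$ by (11). Chebyshev's inequality completes the proof. ∎

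## Appendix B. Proof of Theorem 2

For $q=1$, a fan is a single leg with a single request, and $\ell=|\xi|$. Lemma 2 and Appendix A then need no lower bound on the weights, once $w_-$ is replaced by $1$ in the definition of $\psi'$. This proves the upper bound.

For the lower bound, put $\epsilon_0=1/(n\ln^2n)$. We count tidy solutions with $G\le\epsilon_0$ and $k$ legs. Necessarily $k\ge2$ and $L\ge D/2$.

Call an interior stop *one-sided* if it has only pickups or only deliveries. At such a stop, $\pi_t=1-\sigma_e$ for an adjacent leg $e$. Since $\omega_t\le2\ell_e$, we have $\ell_e\sigma_e+\pi_t\omega_t/2\ge\omega_t/2$. Each leg is adjacent to at most two stops, so (5) gives
$$6G\ge Y:=\sum_e\ell_e\sigma_e+\sum_{t\text{ one-sided}}\omega_t.$$
If request $r$ rides for $k_r$ legs, the capacity constraints give $\sum_rk_rw_r\le k$. We may therefore bound the indicator of a counted solution by
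$$C^k\exp\Bigl\{-kL-\sum_rk_rw_r-kY/\epsilon_0\Bigr\}.$$
Put $R_e=\min(1,\epsilon_0/(k\ell_e))$.

Suppose that $m$ interior stops have only deliveries. By reversal, we may assume that at least $m$ have only pickups. Fix the types of the stops, and fix pivots as in Lemma 3. There are at most $C^k(k+1)^k$ choices.

Integrating the pivots gives a factor $CR_e$ for each of the $k-m$ legs that do not start at a delivery-only stop. An empty first leg has no pivot, but it gives this factor directly. Summing over the sets of non-pivot requests and integrating their weights gives at most
$$\prod_{0\le i<j\le k}\left(1+\frac1{j-i}\right)\le(k+1)^k.$$

Eliminate the vector of the longest leg, for which $R_e\le2\epsilon_0/D$, and discard the turns adjacent to it. At least $2m-2$ one-sided stops remain. Integrating the turning angle at each gives $C(R_t^{1/2}+R_{t+1}^{1/2})$. After expansion, the exponents $j_e$ of the $R_e$ lie in $[0,2]$ and sum to at least $k-1$. Every leg other than the longest contributes
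$$C\nu\int_0^\infty R_e^{\,j_e}e^{-k\ell_e}\ell_e\,d\ell_e\le C\nu k^{-2}\epsilon_0^{\,j_e}\ln n.$$
The expected number of counted solutions is therefore at most
$$\sum_{k\ge2}C^k(k+1)^{2k}\bigl(\nu k^{-2}\epsilon_0\ln n\bigr)^{k-1}\le\sum_{k\ge2}\frac{C^k}{(\ln n)^{k-1}}=o(1).\qquad∎$$
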